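# A Critical Dimension for Truncated Kernel Stochastic Gradient Descent on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated kernel stochastic gradient descent (T-kernel SGD), introduced by Bai and Shi, attains the minimax mean square rate on the sphere $\mathbb S^{d-1}$ in every dimension. We ask whether it attains this rate at every point, and show that the answer depends on $d$. Averaging iterates whose truncation level grows amounts to Cesàro-type summation of an orthogonal expansion, and the algorithm inherits the critical index of that summation. For $\beta$-smooth targets and any smooth positive input density, we determine the exact order of the worst-case pointwise risk. Polyak averaging is optimal if and only if $d\le3$. Its $m$-fold iterate, which stores $m-1$ more coefficient vectors, is optimal if and only if $d\le 2m+1$. This remedy fails if the density is only bounded above and below. In that case, for $d\ge4$, Polyak averaging attains the pointwise rate $n^{-1+(d-1)/(2\beta+2)}$, and no averaging with weights of size $\mathcal O(1/n)$ improves the exponent over this class of densities.

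## 1 Introduction

A regression function on the sphere is often needed at particular locations, such as the site of a weather station. A small mean square error does not guarantee accuracy at a given location, since the error may concentrate on a small set.

In this paper, we consider a stream of independent samples $(X_i,Y_i)\in\mathbb S^{d-1}\times\mathbb R$ with regression function $f^*$. We study the pointwise error of the T-kernel SGD algorithm of Bai and Shi [1]. Throughout, $q=d-1$ is the dimension of the sphere.

### 1.1 Motivations

T-kernel SGD projects each stochastic gradient onto the polynomials of a slowly increasing degree, takes a step of constant size, and outputs the Polyak average of the iterates. For a target with $\beta$ derivatives, it attains the excess risk $n^{-2\beta/(2\beta+q)}$ without saturation [1]. This is also the classical minimax rate at a single point for a $\beta$-Hölder target [15]. It is therefore natural to ask:

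*Does T-kernel SGD attain its mean square rate at every point of the sphere? If not, can a different average of the same iterates attain it?*

The question arises from the combination of truncation and averaging. In a fixed hypothesis space, all iterates approach the same function, and averaging serves to remove noise. In a growing space, they approach successive partial sums of an orthogonal expansion of $f^*$. The averaging weights then also act as a summation method. This second role does not affect the mean square rate, but it determines the pointwise rate.

### 1.2 Contribution and Organization of the Paper

We answer both questions. With the best truncation parameter, the pointwise risk is $n^{-1+q/(2\beta+b)}$, where $b$ is as follows.

| Input density | Output | $b$ | Precision |
|---|---|---|---|
| smooth, positive | Polyak average | $\min\{q,3\}$ | exact order, times $\log^2n$ if $d=4$ |
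| smooth, positive | $m$-fold average | $\min\{q,2m+1\}$ | exact order, times $\log^2n$ if $d=2m+2$ |
| bounded above and below, worst case | best admissible average | $\min\{q,2\}$ | exact exponent |

The minimax rate corresponds to $b=q$. The proofs have three ingredients.

First, we reduce the pointwise risk of the stochastic recursion, with constant step size and non-uniform inputs, to a deterministic approximation problem. Second, for a smooth density, we conjugate the orthogonal expansion to the spherical harmonic expansion, up to negligible errors. Third, we construct two bounded densities under which the least-squares fits of one target agree at every degree but one, and differ almost maximally at that degree.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses related work. All proofs are in the Appendix.

## 2 Notations, Theoretical Background and Algorithms

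### 2.1 Spaces of Spherical Harmonics

Let $d\ge2$ and $\nu=(d-2)/2$, and let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $P_k$ be the projection in $L^2(\omega)$ onto the spherical harmonics of degree $k$, and let $K_k(x,y)$ be its kernel. Then $S_k=P_0+\dots+P_k$ projects onto the space $\Pi_k$ of polynomials of degree at most $k$, which has dimension
$$D_k=\binom{k+q}{q}+\binom{k+q-1}{q}\asymp(k+1)^q .$$
The degree operator is $N=\sum_kkP_k$, so that $\psi(N)=\sum_k\psi(k)P_k$. See [5] for background.

Fix $s>1/2$ and put $\lambda_k=D_k^{-2s}$. As in [1], let
$$K=\sum_{k\ge0}\lambda_kK_k,\qquad K^T_L=\sum_{k\le L}\lambda_kK_k .$$
The reproducing kernel Hilbert space $\mathcal H_K$ has norm $\|h\|_K^2=\sum_k\lambda_k^{-1}\|P_kh\|_\omega^2$, and $K(x,x)\le\sum_{j\ge1} j^{-2s}\le 2s/(2s-1)$.

The law of $X$ is $\mu=p\,\omega$. We write $S_k^\mu$ for the projection onto $\Pi_k$ in $L^2(\mu)$ and $S^\mu_k(x,y)$ for its reproducing kernel. We put $P_k^\mu=S_k^\mu-S_{k-1}^\mu$, with $S^\mu_{-1}=0$.

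A function is *zonal* if it depends only on the angle $\vartheta\in[0,\pi]$ to a fixed pole. For zonal functions, $d\omega$ is a constant multiple of $(2\sin\vartheta)^{2\nu}d\vartheta$. The zonal elements of $\Pi_k$ are the cosine polynomials of degree at most $k$.

### 2.2 Truncated Kernel Stochastic Gradient Descent with Iterated Averaging

Fix $0<\gamma\le(2s-1)/(2s)$ and $0<\theta<1$. The recursion of [1] starts from $\hat f_0=0$ and reads
$$\hat f_i=\hat f_{i-1}+\gamma\big(Y_i-\hat f_{i-1}(X_i)\big)K^T_{L_i}(X_i,\cdot),\qquad L_i=\min\{k: D_k\ge i^\theta\}.$$
Thus degree $k\ge1$ is active at step $i$ exactly when $i>T(k):=D_{k-1}^{1/\theta}$. We set $T(0)=0$. Where explicitly stated, we also allow the *logarithmic schedule* $T(k)=D_{k-1}^{1/\theta}\log(k+2)$.

The output is $\bar f_n=\sum_{i=0}^nw_i\hat f_i$, with deterministic weights that may depend on $n$. We call the weights *admissible* if $\sum_iw_i=1$ and $|w_i|\le C_w/n$ for a fixed $C_w$.

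The *$m$-fold average* $\bar f_n^{(m)}$ is computed online by
$$\bar f^{(0)}_n=\hat f_n,\qquad \bar f_n^{(j)}=\frac{n}{n+j}\bar f^{(j)}_{n-1}+\frac{j}{n+j}\bar f_n^{(j-1)},\qquad j=1,\dots,m .$$
Its weights $w_i=\binom{n-i+m-1}{m-1}/\binom{n+m}{m}$ are admissible with $C_w=m$. The case $m=1$ is the Polyak average used in [1].

## 3 Main Results

**Assumption 1.** The samples are i.i.d. and $Y=f^*(X)+\epsilon$, where $\mathbb E[\epsilon\mid X]=0$, $|\epsilon|\le C_\epsilon$ and $\mathbb E[\epsilon^2\mid X]\ge\sigma^2>0$.

**Assumption 2.** (a) The density satisfies $1/M\le p\le M$. (b) Condition (a) holds and $p\in C^\infty(\mathbb S^{d-1})$.

**Assumption 3.** For some $\beta>sq$, the target belongs to the Hölder–Zygmund ball
$$\mathcal C^\beta=\Big\{f:\ \|f\|_\infty\le1,\ \ \min_{h\in\Pi_k}\|f-h\|_\infty\le(k+1)^{-\beta}\ \text{ for all }k\ge0\Big\}.$$

Assumption 2(a) is the density condition of [1, Theorem 1]. The regularity parameter $r$ of [1] corresponds to $\beta=2srq$, so $\beta>sq$ corresponds to $r>1/2$. We study the worst-case pointwise risk
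$$\mathcal R_n=\sup_{f^*\in\mathcal C^\beta}\ \sup_{x\in\mathbb S^{d-1}}\mathbb E\big[(\bar f_n(x)-f^*(x))^2\big].$$
We write $L=L_n$ and assume that $n$ is large. Implied constants may depend on all fixed parameters, including $d$. Except where Assumption 2(b) is used, they depend on $p$ only through $M$.

### 3.1 Exact Rates for Smooth Densities

Define
$$\Lambda_m(L)=\begin{cases}1,&m>\nu,\\ \log L,&m=\nu,\\ L^{\nu-m},&m<\nu.\end{cases}$$

**Theorem 1.** *Suppose that Assumptions 1, 2(b) and 3 hold, and let $\bar f_n$ be the $m$-fold average, $m\ge1$. If $\theta\le q/(2\beta+1)$, then*
$$\mathcal R_n\asymp L^{-2\beta}\Lambda_m(L)^2+\frac{L^q}{n}.$$
*For the same $\theta$ and either schedule,*
$$\sup_{f^*\in\mathcal C^\beta}\mathbb E\|\bar f_n-f^*\|_\infty^2\lesssim L^{-2\beta}\Lambda_m(L)^2+\frac{L^q\log n}{n}.$$
*If $\theta>q/(2\beta+1)$, then $\mathcal R_n\gtrsim n^{-1+q/(2\beta+1)}$.*

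The proof is in Appendix B. We have $L^q\asymp n^\theta$, or $L^q\asymp(n/\log n)^\theta$ for the logarithmic schedule. Balancing the two terms gives the following.

**Proposition 1.** *Under the assumptions of Theorem 1, the order of $\mathcal R_n$ is minimized over $\theta\in(0,1)$ by*
$$\theta_m=\frac{q}{2\beta+\min\{q,2m+1\}} .$$
*This choice gives $\mathcal R_n\asymp n^{-1+\theta_m}$ if $d\ne2m+2$, and $\mathcal R_n\asymp n^{-1+\theta_m}\log^2n$ if $d=2m+2$. Hence the rate $n^{-2\beta/(2\beta+q)}$ is attainable if and only if $d\le2m+1$. In that case, the logarithmic schedule with $\theta=\theta_m$ attains the minimax uniform rate*
$$\sup_{f^*\in\mathcal C^\beta}\mathbb E\|\bar f_n-f^*\|^2_\infty\lesssim(\log n/n)^{2\beta/(2\beta+q)}.$$

For example, take $d\ge5$ and the algorithm exactly as tuned in [1]. Its pointwise risk exceeds the minimax rate by the factor $n^{(d-4)/(2\beta+d-1)}$, even for uniform inputs. Averaging $\lfloor d/2\rfloor$ times removes the loss.

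For $m\ge2$, the weights favor the *earlier* iterates. Suffix averaging does the opposite, and no scheme of that kind improves on Polyak averaging.

**Proposition 2.** *Suppose that Assumptions 1 and 3 hold, $d\ge5$ and $p\equiv1$. For every $\theta\in(0,1)$ and all admissible weights with $0\le w_0\le\dots\le w_n$, we have $\mathcal R_n\gtrsim n^{-1+q/(2\beta+3)}$.*

### 3.2 Sharp Exponents for Bounded Densities

We now assume about the density only what is assumed in [1]. Put
$$\theta_*=\frac{q}{2\beta+\min\{q,2\}} .$$

**Theorem 2.** *Suppose that Assumptions 1, 2(a) and 3 hold, and let $\bar f_n$ be the $m$-fold average, $m\ge1$. With $\theta=\theta_*$, we have $\mathcal R_n\lesssim n^{-1+\theta_*}$ if $d\ne3$, and $\mathcal R_n\lesssim n^{-1+\theta_*}\log n$ if $d=3$.*

This is the minimax rate on the circle, and on $\mathbb S^2$ up to a logarithm. For $d\ge4$, it is polynomially slower than every rate in Proposition 1. Nevertheless, its exponent is sharp.

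**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $d\ge4$ and $0<\kappa<1/2$. There is $M=M(d,\kappa)$ with the following property. For every $\theta\in(0,1)$, all admissible weights and every large $n$, some density with $1/M\le p\le M$ gives*
$$\mathcal R_n\gtrsim n^{-1+\theta_*-\kappa}.$$

The weights may have either sign, and the density may depend on $n$ and on the weights. Theorems 2 and 3 are proved in Appendix C. The loss is purely pointwise. Under Assumption 2(a), every $m$-fold average with $\theta=q/(2\beta+q)$ has excess risk $\mathcal O(n^{-2\beta/(2\beta+q)})$ on $\mathcal C^\beta$ (Section B.2).

## 4 Related Work

Bai and Shi [1] bound the excess risk of T-kernel SGD, as Zhang and Simon [18] do for the closely related Sieve-SGD. Bai, Christmann and Shi [2] treat general losses, suffix averaging and the last iterate, and obtain optimal rates in $\mathcal H_K$. These imply uniform bounds by embedding, but at polynomially slower rates than those above. Liu, Shang and Yang [11] prove pointwise and uniform results for untruncated kernel SGD, assuming vanishing step sizes and uniformly bounded eigenfunctions. We know of no earlier matching pointwise bounds for SGD on growing spaces, and no earlier result in which the dimension decides whether Polyak averaging is optimal.

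For batch series estimators, the role of Lebesgue constants in pointwise bias is well known [3]. The critical index $(d-2)/2$ for Cesàro means of spherical harmonics is classical [4]. Dai and Xu [6] give the exact norms of these means for the weights $\prod_i|x_i|^{2\kappa_i}$, where the kernels are explicit. An unknown input density provides no such formula.

Three of our arguments build on classical ideas. Lemma 3 is an operator version of Szegő's factorization of a weight. It uses the Fourier decomposition along the periodic wave group, as in Weinstein [17] and Guillemin and Okikiolu [10]. The proof of Theorem 2 adapts Freud's use of the Christoffel–Darboux formula in one variable [9]. Lemma 5 is a spherical counterpart of a theorem of Denisov [7], who showed that orthonormal polynomials on the circle can grow polynomially even when the weight is bounded above and below. We give a direct construction.

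## 5 Conclusions

When the hypothesis space grows, iterate averaging is also a summation method. Polyak averaging has order one, which gives optimal pointwise rates on $\mathbb S^1$ and $\mathbb S^2$ for smooth densities and on no higher sphere. For smooth densities, averaging $\lfloor d/2\rfloor$ times restores optimality. For merely bounded densities and $d\ge4$, no admissible averaging does. We have not determined whether the logarithm in Theorem 2 is necessary, or how the worst-case exponent depends on a fixed $M$.

## References

[1] J. Bai and L. Shi. Truncated kernel stochastic gradient descent on spheres. arXiv:2410.01570.

[2] J. Bai, A. Christmann and L. Shi. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237.

[3] A. Belloni, V. Chernozhukov, D. Chetverikov and K. Kato. Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186, 2015.

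[4] A. Bonami and J.-L. Clerc. Sommes de Cesàro et multiplicateurs des développements en harmoniques sphériques. *Trans. Amer. Math. Soc.* 183, 1973.

[5] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[6] F. Dai and Y. Xu. Cesàro means of orthogonal expansions in several variables. arXiv:0705.2477.

[7] S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. *Sb. Math.* 209, 2018.

[8] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[9] G. Freud. *Orthogonal Polynomials*. Pergamon, 1971.

[10] V. Guillemin and K. Okikiolu. Spectral asymptotics of Toeplitz operators on Zoll manifolds. *J. Funct. Anal.* 146, 1997.

[11] M. Liu, Z. Shang and Y. Yang. Scalable statistical inference in non-parametric least squares. arXiv:2310.00881.

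[12] A. Seeger and C. Sogge. On the boundedness of functions of (pseudo-)differential operators on compact manifolds. *Duke Math. J.* 59, 1989.

[13] R. Seeley. Integro-differential operators on vector bundles. *Trans. Amer. Math. Soc.* 117, 1965.

[14] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[15] C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980; Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[16] M. Taylor. *Pseudodifferential Operators*. Princeton, 1981.

[17] A. Weinstein. Asymptotics of eigenvalue clusters for the Laplacian plus a potential. *Duke Math. J.* 44, 1977.

[18] T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.

## Appendix A. Some Preliminary Results

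Since $S_k(x,x)=D_k$, Assumption 2(a) gives
$$\|h\|_\infty\lesssim(k+1)^{q/2}\|h\|_\mu\quad(h\in\Pi_k),\qquad \|S_k^\mu(x,\cdot)\|_\mu^2\lesssim(k+1)^q.\tag{A.1}$$
Splitting $h\in\mathcal H_K$ at a degree $J\ge1$ and applying the Cauchy–Schwarz inequality to the tail gives
$$\|h\|_\infty\lesssim J^{q/2}\|h\|_\mu+J^{q/2-sq}\|h\|_K.\tag{A.2}$$
By Bernstein's inequality on great circles, there is a *net* of $\mathcal O((k+1)^q)$ points on which every $h\in\Pi_k$ attains at least half of $\|h\|_\infty$ in absolute value.

We also use four known results. Operator norms without a subscript are taken on $L^\infty$.

**(F1) Cesàro means** [6, Theorem 2.2, unweighted case]. The operators $\sigma^m_\ell=\binom{\ell+m}{m}^{-1}\sum_{k\le\ell}\binom{\ell-k+m}{m}P_k$ satisfy $\|\sigma_\ell^m\|\lesssim\Lambda_m(\ell+2)$. Put $\nabla\psi(\ell)=\psi(\ell)-\psi(\ell+1)$. For finitely supported $\psi$ and any integer $m\ge1$, summation by parts gives
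$$\|\psi(N)\|\lesssim\sum_\ell|\nabla^{m+1}\psi(\ell)|\,(\ell+1)^m\Lambda_m(\ell+2).\tag{A.3}$$

Fix a smooth function $\chi_0$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $V_j=\chi_0(2^{-j}N)$, $\Delta_0=V_0$ and $\Delta_j=V_j-V_{j-1}$. By (A.3) with $m=d$, these operators are uniformly bounded. Consequently, $\mathcal C^\beta$ lies between two balls of the norm $\sup_j2^{j\beta}\|\Delta_jf\|_\infty$.

**(F2) Pseudodifferential operators** [10, 12, 13, 16]. Let $\Psi^r$ be the Fréchet space of classical pseudodifferential operators of order $r$ on the sphere.

- We have $N\in\Psi^1$. For $A\in\Psi^r$, the curve $t\mapsto e^{\mathrm itN}Ae^{-\mathrm itN}$ is smooth in $\Psi^r$ (Egorov's theorem).
- If $A\in\Psi^0$ has principal symbol $a$ and $\varphi$ is entire, then $\varphi(A)\in\Psi^0$, with principal symbol $\varphi(a)$.
- Elements of $\Psi^0$ are bounded on $L^2(\omega)$. They are also bounded for the Besov norms $\sup_j2^{jt}\|\Delta_jf\|_\infty$, $t\in\mathbb R$, and $\sum_j\|\Delta_jf\|_\infty$.

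**(F3) Martingales.** For an adapted sequence $(Z_j)$ and $r\ge2$, the inequalities of Burkholder and Stein [14, Chapter IV] give
$$\mathbb E\Big|\sum_j(Z_j-\mathbb E_{j-1}Z_j)\Big|^r\le C_r\,\mathbb E\Big(\sum_jZ_j^2\Big)^{r/2}.$$
A sum $Z$ of martingale differences bounded by $b$, with predictable quadratic variation $V$, satisfies $\mathbb P(|Z|\ge t,\ V\le v)\le2e^{-t^2/(2v+bt)}$ [8].

**(F4) Hardy's inequality.** For finite sums, $\sum_{j\ge0}|b_j|/(j+1)\le\frac12\int_0^{2\pi}|\sum_{j\ge0}b_je^{\mathrm ij\vartheta}|\,d\vartheta$.

## Appendix B. Proof of Theorem 1

Sections B.1, B.2 and B.4, and Lemmas 1 and 2, need only Assumption 2(a) and admissible weights. Unless stated otherwise, $\tau:=q/\theta\ge2\beta+1$.

### B.1 Concepts and Operators

Since $D_{k-1}$ is a polynomial in $k$, both schedules extend to real $u\ge1$. They satisfy $T(L)\asymp n$ and
$$T'(u)\asymp\frac{T(u)}u,\qquad|T^{(r)}(u)|\lesssim_r\frac{T(u)}{u^r},\qquad\frac{T(u)}{T(v)}\lesssim\Big(\frac uv\Big)^\tau\quad(u\le v).\tag{B.1}$$
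The sets $I_k=\{i\ge1:L_i=k\}$ are nonempty, and $|I_k|\gtrsim k^{\tau-1}$.

Define
$$H_ih=\gamma\int h(y)K^T_{L_i}(y,\cdot)\,d\mu(y).$$
This operator is self-adjoint on $L^2(\mu)$. It is nonnegative with trace at most 1, so $0\preceq H_i\preceq I$. Moreover, $H_i=H_iS^\mu_{L_i}$ and $H_i=S_{L_i}H_{i+1}$. For $i\in I_k$ and $0\ne h\in\Pi_k$,
$$\langle H_ih,h\rangle_\mu\ge\gamma\lambda_k\|S_k(ph)\|_\omega^2\ge\gamma\lambda_k\frac{\|h\|_\mu^4}{\|h\|_\omega^2}\ge\frac{\gamma\lambda_k}M\|h\|_\mu^2 .$$
So $I-H_i$ contracts $\Pi_k$ by the factor $1-\gamma\lambda_k/M$. Since $\tau-1>2sq$,
$$\varrho_k:=(1-\gamma\lambda_k/M)^{|I_k|-1}\longrightarrow0.\tag{B.2}$$
The mean iterates $g_i=\mathbb E\hat f_i$ satisfy $g_i=g_{i-1}+H_i(f^*-g_{i-1})$. We put $e_i=\hat f_i-g_i$ and $k_i=K^T_{L_i}(X_i,\cdot)$.

### B.2 Error Decomposition

Let $W_\ell=\sum_{i\le n:\,L_i=\ell}w_i$. Then
$$\bar f_n-f^*=\sum_\ell W_\ell(S_\ell^\mu f^*-f^*)+\sum_iw_i(g_i-S^\mu_{L_i}f^*)+\sum_iw_ie_i.\tag{B.3}$$
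We call the first sum the *noiseless term*, and denote by $\mathcal B_n$ the supremum of its uniform norm over $f^*\in\mathcal C^\beta$.

By Lemma 1 below and the Cauchy–Schwarz inequality, the second sum has $L^2(\mu)$ norm $\mathcal O(n^{-1/2})$. By (A.1), its uniform norm is $\mathcal O((L^q/n)^{1/2})$.

The third sum is the centered *noise term* $\bar e_n$. Section B.4 shows that $\mathbb E\bar e_n(x)^2\asymp L^q/n$ for every $x$, and that $\mathbb E\|\bar e_n\|_\infty^2\lesssim L^q\log n/n$ for either schedule. The square of the second sum is thus at most a constant times the variance, and
$$\mathcal R_n\asymp\mathcal B_n^2+\frac{L^q}n,\qquad \sup_{f^*}\mathbb E\|\bar f_n-f^*\|_\infty^2\lesssim\mathcal B_n^2+\frac{L^q\log n}n.\tag{B.4}$$

We have $\sum_\ell W_\ell S_\ell^\mu=\sum_{k\le L}\tilde\phi(k)P^\mu_k$, where $\tilde\phi(k)=\sum_{\ell\ge k}W_\ell$. For the $m$-fold average, $\sum_{i\ge t}w_i=\prod_{j=1}^m(1-t/(n+j))$. Hence
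$$\tilde\phi(k)=\phi(k)+\mathcal O(1/n),\qquad\phi(u):=(1-T(u)/n)_+^m .$$
Replacing $\tilde\phi$ by $\phi$ changes $\mathcal B_n$ by $\mathcal O(L^{q/2}/n)$, which does not affect (B.4). For the $m$-fold average, we therefore take $W_\ell=\phi(\ell)-\phi(\ell+1)$ from now on. These numbers vanish for $\ell>L$. By (B.1) and $\tau>\beta$,
$$0\le W_\ell\lesssim\frac1{\ell+1}\Big(\frac{\ell+1}L\Big)^\tau,\qquad\sum_\ell W_\ell(\ell+1)^{-\beta}\lesssim L^{-\beta}.\tag{B.5}$$
In particular, the noiseless term has $L^2(\mu)$ norm $\mathcal O(L^{-\beta})$. This gives the excess risk bound stated at the end of Section 3.

### B.3 Estimating Noiseless Term

We show that $\mathcal B_n\asymp L^{-\beta}\Lambda_m(L)$ under Assumption 2(b). Let $B$ be the operator of Lemma 3. By (B.5), uniformly in $f\in\mathcal C^\beta$ and in the uniform norm,
$$\sum_\ell W_\ell(f-S_\ell^\mu f)=B(I-\phi(N))B^{-1}f+\mathcal O(L^{-\beta}).\tag{B.6}$$

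There are three kinds of dyadic blocks.

- *Low blocks, $2^j\le L/2$.* For $j\ge1$, (B.1) bounds the $r$-th derivative of $1-\phi$ on $[2^{j-1},2^{j+1}]$ by $C_r(2^j/L)^\tau2^{-jr}$. So (A.3), with $d$ in place of $m$, gives $\|(I-\phi(N))\Delta_j\|\lesssim(2^j/L)^\tau$. For $j=0$ the operator is $(1-\phi(1))P_1$, and the same bound holds.
- *Middle blocks, $L/2<2^j<2L$.* There are at most two. The multiplier of $\phi(N)\Delta_j$ is $C^{m-1}$ and piecewise smooth, and its $m$-th derivative has total variation $\mathcal O(L^{-m})$. So (A.3) gives $\|\phi(N)\Delta_j\|\lesssim\Lambda_m(L)$.
- *High blocks, $2^j\ge2L$.* Here $\phi(N)\Delta_j=0$.

By (F2), $g=B^{-1}f$ satisfies $\|\Delta_jg\|_\infty\lesssim2^{-j\beta}$. Since $\Delta_j=\Delta_j\sum_{|i-j|\le1}\Delta_i$ and $\tau>\beta$, the block estimates give
$$\sum_j\|\Delta_j(I-\phi(N))g\|_\infty\lesssim L^{-\beta}\Lambda_m(L).$$
The operator $B$ is bounded for this Besov norm, which dominates the uniform norm. With (B.6), this proves the upper bound.

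For the lower bound, first let $m>\nu$. The function $(L+1)^{-\beta}\cos((L+1)\vartheta)$ belongs to $\mathcal C^\beta$. Its uniform distance from $\Pi_L$ is $(L+1)^{-\beta}$, as one sees on a great circle through the pole. So $\mathcal B_n\gtrsim L^{-\beta}$.

Now let $m\le\nu$. By Lemma 4, $\|\phi(N)\|\gtrsim\Lambda_m(L)\to\infty$. If $j_0$ is the last low index, then
$$\sum_{j\le j_0}\phi(N)\Delta_j=V_{j_0}-\sum_{j\le j_0}(I-\phi(N))\Delta_j$$
has bounded norm. Hence there are a middle index $j$ and a function $u$ with $\|u\|_\infty\le1$ and $\|\phi(N)\Delta_ju\|_\infty\gtrsim\Lambda_m(L)$. Put $g=cL^{-\beta}V_{j+1}u$ and $f=Bg$. For a small constant $c$, (F2) gives $f\in\mathcal C^\beta$. Since $B^{-1}$ is bounded for the norm $\sup_i\|\Delta_i\cdot\|_\infty$,
$$\|B(I-\phi(N))g\|_\infty\gtrsim\|\Delta_j(I-\phi(N))g\|_\infty\gtrsim L^{-\beta}\Lambda_m(L).$$
This dominates the error in (B.6), and the lower bound follows.

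### B.4 Estimating Noise Term

**Pointwise upper bound.** Fix $x$ and let $v=S^\mu_L(x,\cdot)$. Define $u_n=w_nv$ and $u_i=(I-H_{i+1})u_{i+1}+w_iv$, and put $h_i=H_iu_i$. These functions are deterministic. With $R_i=Y_i-\hat f_{i-1}(X_i)$, we have
$$e_i=(I-H_i)e_{i-1}+\gamma\big(R_ik_i-\mathbb E_{i-1}[R_ik_i]\big).$$
Unrolling this recursion and pairing with $v$ gives
$$\bar e_n(x)=\sum_{i=1}^n\big(R_ih_i(X_i)-\mathbb E_{i-1}[R_ih_i(X_i)]\big).\tag{B.7}$$

By Section B.1, $h_i=S_{L_i}(I-H_{i+1})h_{i+1}+w_iH_iv$, with $h_{n+1}=0$. Let $i\in I_k$, and let $t$ be the last index of $I_k$ not exceeding $n$. Then
$$h_i=(I-H_i)^{t-i}S_k(I-H_{t+1})h_{t+1}+\sum_{j=i}^tw_j(I-H_i)^{j-i}H_iv .$$
By the spectral theorem, the sum has $L^2(\mu)$ norm at most $C_w\|v\|_\mu/n$. The norm of $S_k$ on $L^2(\mu)$ is at most $M$. So the numbers $y_k=\|h_{\min I_k}\|_\mu$, with $y_{L+1}=0$, satisfy
$$y_k\le M\varrho_ky_{k+1}+C_w\|v\|_\mu/n .$$
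By (B.2), $M\varrho_k\le1/2$ for all but boundedly many $k$. Hence $y_k\lesssim\|v\|_\mu/n$ for all $k$, and the same bound follows for every $\|h_i\|_\mu$. By (A.1),
$$\|h_i\|_\mu^2\lesssim L^q/n^2,\qquad\|h_i\|_\infty\lesssim L^q/n.\tag{B.8}$$
We have $|R_i|\le\rho_i:=C_\epsilon+1+\|\hat f_{i-1}\|_\infty$. The variables $\rho_i$ are predictable, and by Lemma 2 each of their moments is bounded uniformly in $i$. So (B.7) and (B.8) give $\mathbb E\bar e_n(x)^2\lesssim L^q/n$.

**Uniform upper bound.** Let $\delta_n=(L^q\log n/n)^{1/2}$, which decays polynomially because $\theta<1$. For $u\ge1$, Markov's inequality shows that the event
$$\mathcal E_u=\Big\{\sum_{i\le n}\rho_i^2\le nu^2,\ \ \max_{i\le n}\rho_i\le u/\delta_n\Big\}$$
fails with probability $\mathcal O(u^{-6})$.

In (B.7), replace the $i$-th increment by zero if $\rho_i>u/\delta_n$. This gives a martingale with increments $\mathcal O(u\delta_n/\log n)$. On $\mathcal E_u$, it equals $\bar e_n(x)$ and has predictable variation $\mathcal O(u^2\delta_n^2/\log n)$. By Freedman's inequality,
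$$\mathbb P\big(|\bar e_n(x)|>Cu^2\delta_n,\ \mathcal E_u\big)\le2n^{-2u}$$
for a large constant $C$. A union bound over the net for $\Pi_L$ gives $\mathbb P(\|\bar e_n\|_\infty>2Cu^2\delta_n)\lesssim u^{-6}$. Hence $\mathbb E\|\bar e_n\|^2_\infty\lesssim\delta_n^2$.

**Lower bound.** Here we allow every $\theta\in(0,1)$, with the schedule of [1]. Put $\theta'=\min\{\theta,1/(2s)\}$. We claim that, for every $x$,
$$\operatorname{Var}\bar f_n(x)\gtrsim n^{-1+\theta'}.\tag{B.9}$$
The recursion is linear in the responses, so $\bar f_n(x)=\sum_ic_iY_i$, where the $c_i$ depend only on the inputs. Conditioning on the inputs shows that the variance is at least $\sigma^2\mathbb E\sum_ic_i^2$.

Let $J=\lfloor\delta n^{\theta'/q}\rfloor$ for a small constant $\delta$. Let $f_0=D_J^{-1/2}S_J(x,\cdot)$, so that $\|f_0\|_\omega=1$ and $f_0(x)=D_J^{1/2}$. If the algorithm is given the responses $f_0(X_i)$, its mean iterates are $f_0-r_i$, where $r_0=f_0$ and $r_i=(I-H_i)r_{i-1}$. In particular, $\|r_i\|_\mu\lesssim1$.

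There are $\mathcal O(J^{q/\theta})$ steps with $L_i\le J$. During these steps $r_i\in\Pi_J$, so $\|r_i\|_K\lesssim J^{sq}$. At each later step, $r_{i-1}\in\Pi_{L_i}$. The identity $\langle H_ih,h'\rangle_K=\gamma\langle h,h'\rangle_\mu$, valid for $h'\in\Pi_{L_i}$, then gives
$$\|r_i\|_K^2\le\|r_{i-1}\|_K^2-\gamma\|r_{i-1}\|_\mu^2 .$$
So $\bar r=\sum_iw_ir_i$ satisfies
$$\|\bar r\|_K\lesssim J^{sq},\qquad\|\bar r\|_\mu^2\lesssim\frac1n\sum_{i\le n}\|r_i\|_\mu^2\lesssim\frac{J^{q/\theta}+J^{2sq}}n\lesssim\delta^q,$$
with constants independent of $\delta$. Applying (A.2) at degree $J\delta^{-1/2}$ gives
$$\|\bar r\|_\infty\lesssim J^{q/2}\big(\delta^{q/4}+\delta^{(2s-1)q/4}\big).$$
For small $\delta$, this is at most $f_0(x)/2$. Therefore
$$\tfrac12D_J^{1/2}\le\mathbb E\sum_ic_if_0(X_i)\le\Big(\mathbb E\sum_ic_i^2\Big)^{1/2}(nM)^{1/2},$$
which proves (B.9).

Since $1/(2s)>q/(2\beta+1)$, (B.9) gives both the variance bound used in (B.4) and the last assertion of Theorem 1. The other assertions follow from (B.4) and Section B.3. ∎

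### B.5 Technical Lemmas

**Lemma 1.** *Uniformly in $f^*\in\mathcal C^\beta$, we have $\sum_{i\ge0}\|g_i-S^\mu_{L_i}f^*\|_\mu^2\lesssim1$ and $\sup_i\|g_i\|_\infty\lesssim1$.*

*Proof.* For $i\in I_k$, we have $S_k^\mu f^*-g_i=(I-H_i)(S_k^\mu f^*-g_{i-1})$. Let $a_k=\|S_k^\mu f^*-g_{\min I_k-1}\|_\mu$. Then $a_0=\|P_0^\mu f^*\|_\mu$, and
$$\sum_{i\in I_k}\|g_i-S_k^\mu f^*\|_\mu^2\lesssim a_k^2/\lambda_k,\qquad a_{k+1}\le\varrho_ka_k+\|P^\mu_{k+1}f^*\|_\mu .$$
The ratios $\lambda_k/\lambda_{k+1}$ are bounded and $\varrho_k\to0$. Hence
$$\lambda_k^{-1/2}a_k\lesssim\sum_{j\le k}2^{j-k}\lambda_j^{-1/2}\|P_j^\mu f^*\|_\mu .$$
Young's convolution inequality and the bound $\|f^*-S^\mu_kf^*\|_\mu\le(k+1)^{-\beta}$ give
$$\sum_k\frac{a_k^2}{\lambda_k}\lesssim\sum_k\frac{\|P_k^\mu f^*\|_\mu^2}{\lambda_k}\lesssim\sum_{j\ge0}2^{2j(sq-\beta)}\lesssim1 .$$
This proves the first claim and shows that $a_k\lesssim(k+1)^{-sq}$. Let $f_k\in\Pi_k$ be a best uniform approximation of $f^*$. For $i\in I_k$, (A.1) gives
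$$\|g_i-f_k\|_\infty\lesssim(k+1)^{q/2}\big(a_k+(k+1)^{-\beta}\big)\lesssim1 .\qquad∎$$

**Lemma 2.** *For every $r\ge2$, we have $\sup_i\mathbb E\|\hat f_i\|_\infty^r\lesssim_r1$.*

*Proof.* By Lemma 1, it suffices to bound $e_i$, and the variables $\eta_j=Y_j-g_{j-1}(X_j)$ are uniformly bounded. We have
$$e_j=e_{j-1}-\gamma\langle e_{j-1},k_j\rangle_Kk_j+\gamma\big(\eta_jk_j-\mathbb E[\eta_jk_j]\big).$$
Given $v\in\mathcal H_K$, set $v_i=v$ and $v_{j-1}=v_j-\gamma\langle v_j,k_j\rangle_Kk_j$. Since $\gamma\|k_j\|_K^2\le1$,
$$\gamma\langle v_j,k_j\rangle_K^2\le\|v_j\|_K^2-\|v_{j-1}\|_K^2 .$$
So $Z_j=\gamma\eta_j\langle v_j,k_j\rangle_K$ satisfies $\sum_jZ_j^2\lesssim\|v\|_K^2$ almost surely.

Let $\mathcal G_j$ be generated by the samples $j+1,\dots,i$. Then $v_j$ is $\mathcal G_j$-measurable, and $\langle e_i,v\rangle_K=\sum_j(Z_j-\mathbb E[Z_j\mid\mathcal G_j])$. Applying (F3) in reversed time gives $\mathbb E|\langle e_i,v\rangle_K|^r\lesssim_r\|v\|_K^r$.

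Put $Q_0=S_1$ and $Q_l=S_{2^l}-S_{2^{l-1}}$. Then $Q_le_i(x)=\langle e_i,Q_lK(x,\cdot)\rangle_K$ and $\|Q_lK(x,\cdot)\|_K\lesssim2^{-lq(s-1/2)}$. Summing over the net for $\Pi_{2^l}$ yields
$$\big(\mathbb E\|Q_le_i\|_\infty^r\big)^{1/r}\lesssim_r2^{lq/r-lq(s-1/2)} .$$
This is summable in $l$ for large $r$. Smaller $r$ follow by Jensen's inequality. ∎

**Lemma 3.** *Under Assumption 2(b), there is a real invertible operator $B$, with $B,B^{-1}\in\Psi^0$, such that for all $\ell\ge0$,*
$$\|S_\ell^\mu f-BS_\ell B^{-1}f\|_\infty\lesssim(\ell+1)^{-\beta}\|f\|_\omega .$$

*Proof.* For $A\in\Psi^r$, the curve in (F2) is $2\pi$-periodic. Its Fourier coefficients $A_j=\sum_kP_{k+j}AP_k$ therefore decrease rapidly in $\Psi^r$. Hence
$$A^\flat:=\tfrac12A_0+\sum_{j<0}A_j\in\Psi^r .$$
This operator maps every $\Pi_\ell$ into itself, and it is real if $A$ is real. If $A$ is self-adjoint on $L^2(\omega)$, then $A^\flat+(A^\flat)^*=A$.

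Regard $p$ and $\log p$ as multiplication operators, and put $B_1=\exp(-(\log p)^\flat)$. The principal symbol $a$ of $(\log p)^\flat$ satisfies $a+\bar a=\log p$. Thus $B_1^*pB_1=I+E_1$, with $E_1\in\Psi^{-1}$ self-adjoint.

Given $B_r^*pB_r=I+E_r$ with $E_r\in\Psi^{-r}$, put $B_{r+1}=B_r\exp(-E_r^\flat)$. By (F2), $\exp(-E_r^\flat)=I-E_r^\flat$ modulo $\Psi^{-2r}$. It follows that
$$E_{r+1}:=B_{r+1}^*pB_{r+1}-I\in\Psi^{-2r}\subset\Psi^{-r-1}.$$
Take $B=B_r$ with $r\ge\beta+q/2$. Both $B$ and $B^{-1}$ lie in $\Psi^0$ and preserve every $\Pi_\ell$.

Let $y=(I-S_\ell)B^{-1}f$. Since $BS_\ell B^{-1}f\in\Pi_\ell$, the function $h=S_\ell^\mu f-BS_\ell B^{-1}f$ equals $S_\ell^\mu By$. Also $B^{-1}h\in\Pi_\ell$ is orthogonal to $y$ in $L^2(\omega)$. Therefore
$$\|h\|_\mu^2=\langle B^*pBy,B^{-1}h\rangle_\omega=\langle E_ry,B^{-1}h\rangle_\omega\lesssim(\ell+1)^{-r}\|f\|_\omega\|h\|_\mu ,$$
where we used that $E_r(N+1)^r$ is bounded on $L^2(\omega)$. Now apply (A.1). ∎

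**Lemma 4.** *Let $d\ge4$. If $\psi(k)=0$ for $k>L$, then $\|\psi(N)\|\gtrsim L^\nu|\psi(L-1)|$. Moreover, $\|\phi(N)\|\gtrsim\Lambda_m(L)$ for $1\le m\le\nu$.*

*Proof.* Let $\alpha_r=(\nu)_r/r!\asymp(r+1)^{\nu-1}$ and $\zeta=e^{-\mathrm i\vartheta}$. By the generating function of the Gegenbauer polynomials, the kernel $K_k$ at angle $\vartheta$ equals $\frac{k+\nu}\nu\sum_{r\le k}\alpha_r\alpha_{k-r}\zeta^{2r-k}$. So the kernel $F$ of $\psi(N)$ satisfies
$$\zeta^LF=\sum_{k\le L}\sum_{r\le k}\psi(k)\frac{k+\nu}\nu\alpha_{k-r}\alpha_r\,\zeta^{L-k+2r}.\tag{B.10}$$
Write $(1-\zeta^2)^{2\nu}\zeta^LF=\sum_{j\ge0}b_j\zeta^j$. The norm $\|\psi(N)\|$ is a constant multiple of $\int_0^\pi|F|(2\sin\vartheta)^{2\nu}d\vartheta$. So (F4) gives
$$\|\psi(N)\|\gtrsim\sum_j\frac{|b_j|}{j+1}.$$
Since $b_1=\psi(L-1)\frac{L-1+\nu}\nu\alpha_{L-1}$, the first claim follows. It settles the case $m<\nu$, because $\phi(L-1)\ge((T(L)-T(L-1))/n)^m\gtrsim L^{-m}$.

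Now let $m=\nu$ and $\psi=\phi$. Choose $t\in(0,1]$ with $T(L+t)=n$, and put $c_L=\frac{L+\nu}\nu\alpha_L(T'(L)/n)^m\asymp1$. By (B.1), a term of (B.10) with $k=L-i$ and $i+2r=j\le L/4$ has coefficient
$$c_L(i+t)^m\alpha_r\big(1+\mathcal O((j+1)/L)\big).$$
We have $\sum_r\alpha_r\zeta^{2r}=(1-\zeta^2)^{-m}$. So, up to an error $\mathcal O((j+1)^{2m+1}/L)$, the number $b_j$ is the coefficient of $\zeta^j$ in
$$c_L(1-\zeta^2)^m\sum_{i\ge0}(i+t)^m\zeta^i .$$
For $j\ge2m$, this coefficient is $c_L2^mm!$. Hence $|b_j|\gtrsim1$ for $2m\le j\le L^{1/(2m+2)}$, and $\|\phi(N)\|\gtrsim\log L$. ∎

*Proof of Proposition 2.* If $\theta\ge q/(2\beta+3)$, use (B.9). Otherwise, monotonicity of the weights gives $\tilde\phi(L-1)\ge(n-T(L-1))/(n+1)\gtrsim1/L$. By Lemma 4, some $u$ with $\|u\|_\infty\le1$ has $\|\tilde\phi(N)u\|_\infty\gtrsim L^{\nu-1}\to\infty$. Take $f^*=cL^{-\beta}V_ju$, with $L\le2^j<2L$ and $c$ small. Then (B.4) gives
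$$\mathcal R_n\gtrsim L^{q-2\beta-3}\gtrsim n^{-1+q/(2\beta+3)}.\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Theorem 3

By (B.4), it remains to estimate the noiseless term.

### C.1 Estimating Noiseless Term from Above

Let $\Gamma=1$ if $q=1$, $\Gamma=\sqrt{\log L}$ if $q=2$, and $\Gamma=L^{q/2-1}$ if $q\ge3$. Fix $x$ and a power of two $J\le L+1$. All sums over $\ell$ below are restricted to $J\le\ell+1<2J$. In this range, (B.5) gives $W_\ell\lesssim W^*:=J^{-1}(J/L)^\tau$. Put
$$F=\sum_\ell W_\ell S^\mu_\ell(x,\cdot),\qquad u_k=S^\mu_k(x,\cdot)-S^\mu_{k-1}(x,\cdot).$$
By (A.1), $\|F\|_\mu\lesssim JW^*J^{q/2}$ and $\sum_{k\le2J}\|u_k\|_\mu^2\lesssim J^q$.

Let $z(y)$ be any coordinate of $y-x$. Since $z(x)=0$, the function $zS^\mu_\ell(x,\cdot)\in\Pi_{\ell+1}$ is orthogonal to $\Pi_{\ell-1}$ in $L^2(\mu)$. Using this for $\ell$ and $\ell+1$ gives the Christoffel–Darboux identity
$$zS_\ell^\mu(x,\cdot)=P^\mu_{\ell+1}(zu_\ell)-P^\mu_\ell(zu_{\ell+1}).$$
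Thus $zF$ is a difference of two orthogonal sums, and $\|zF\|_\mu\lesssim W^*J^{q/2}$. By the Cauchy–Schwarz inequality,
$$\int|F|\,d\mu\lesssim JW^*\Big(J^q\int\frac{d\omega(y)}{1+J^2|x-y|^2}\Big)^{1/2}\lesssim JW^*\Gamma .$$
The operator $\sum_\ell W_\ell(I-S_\ell^\mu)$ therefore has norm $\mathcal O((J/L)^\tau\Gamma)$, and it annihilates $\Pi_{J-1}$. Applied to $f^*\in\mathcal C^\beta$, it gives a function of uniform norm $\mathcal O((J/L)^\tau\Gamma J^{-\beta})$.

Summing over $J$ yields $\mathcal B_n\lesssim\Gamma L^{-\beta}$. Theorem 2 follows from (B.4) with $\theta=\theta_*$. ∎

### C.2 Estimating Noiseless Term from Below

Here $\theta_*=q/(2\beta+2)$. If $\theta\ge\theta_*$, Theorem 3 follows from (B.9), so let $\theta<\theta_*$.

For a small constant $c$, the levels below $cL$ occupy at most $n/(2C_w)$ steps. The remaining $W_\ell$ therefore sum to at least $1/2$. Choose $J\in[cL,L]$ with $W_J\ge1/(2L)$, and take $p$ and $g$ from Lemma 5 below.

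With $z=e^{\mathrm i\vartheta}$, define the zonal functions
$$h=\frac{\operatorname{Re}\big[z^{2J+1}(1-z^2)^{2\nu}\big]}{(2\sin\vartheta)^{2\nu}},\qquad p'=p+\frac h{2M_0},\qquad f=\cos((J+1)\vartheta).$$
We have $|h|\le1$. The numerator of $h$ is $\cos((2J+1)\vartheta)$ plus cosines of higher frequency. So $h$ is orthogonal in $L^2(\omega)$ to the zonal elements of $\Pi_{2J}$. By averaging over the isometries that fix the pole, it is orthogonal to all of $\Pi_{2J}$.

Thus $\mu=p\,\omega$ and $\mu'=p'\omega$ are probability measures that satisfy Assumption 2(a) with $M=2M_0$, and they have the same moments up to degree $2J$.

For $\ell<J$, the normal equations defining $S^\mu_\ell f$ involve only these moments, so $S_\ell^{\mu'}f=S_\ell^\mu f$. For $\ell>J$, both projections equal $f$. The noiseless terms for the two densities therefore differ by exactly $W_Ju$, where
$$u=S_J^{\mu'}f-S_J^\mu f$$
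is a zonal element of $\Pi_J$.

The two inner products agree on $\Pi_J$. Moreover, $fg$ is $\frac12\cos((2J+1)\vartheta)$ plus terms of lower degree. Hence
$$\langle u,g\rangle_\mu=\langle f,g\rangle_{\mu'}-\langle f,g\rangle_\mu=\frac1{2M_0}\int fgh\,d\omega=\frac{c_d}{M_0},$$
where $c_d>0$ depends only on $d$. Lemma 5 now gives $\|u\|_\infty\gtrsim J^{q/2-\kappa}$.

Since $(J+1)^{-\beta}f\in\mathcal C^\beta$, one of the two densities has $\mathcal B_n\gtrsim L^{q/2-1-\beta-\kappa}$. The exponent is negative and $L\lesssim n^{1/(2\beta+2)}$. So (B.4) gives $\mathcal R_n\gtrsim n^{-1+\theta_*-\kappa}$. ∎

### C.3 Technical Lemma

**Lemma 5.** *Let $d\ge4$ and $0<\kappa<1/2$. There is $M_0=M_0(d,\kappa)$ with the following property. For every large $J$, there are a zonal probability density $p$ with $1/M_0\le p\le M_0$, and a cosine polynomial $g=\cos J\vartheta+(\text{terms of lower degree})$, such that*
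$$|\langle u,g\rangle_\mu|\lesssim J^{-q/2+\kappa}\|u\|_\infty\qquad\text{for all zonal }u\in\Pi_J .$$

*Proof.* We choose $p$ so that $gp\,(2\sin\vartheta)^{2\nu}$ has essentially only frequencies above $J$, apart from a small error near the poles.

Let $\alpha=(1+\kappa)/2$, $\delta=J^{-1+\kappa/q}$ and $z=e^{\mathrm i\vartheta}$. With principal branches, put
$$\varpi=(2\sin\vartheta)^{2\nu},\qquad b=1-(1-\delta)z^2,\qquad G=\bar b^{\,-\nu-\alpha},\qquad R=-z^2b^{\nu-\alpha}.$$
Then $|b|\asymp\delta+\sin\vartheta$, and
$$\tilde g:=\operatorname{Re}(z^JG)=\sum_{j\ge0}\frac{(\nu+\alpha)_j}{j!}(1-\delta)^j\cos((J-2j)\vartheta).$$
Let $g$ be the sum of the terms with $j<J$. It has the required form. Since $J\delta=J^{\kappa/q}$, the error $\|g-\tilde g\|_\infty$ decays faster than any power of $J$. It therefore suffices to prove the bound for $\tilde g$.

*The density.* Put $\varphi=\vartheta-\pi/2$, so that $1-z^2=2e^{\mathrm i\varphi}\sin\vartheta$ and $-z^2=e^{2\mathrm i\varphi}$. Where $\sin\vartheta\ge C_0\delta$, we get
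$$\frac R{G\varpi}=e^{\mathrm i(1-\kappa)\varphi}\big(1+\mathcal O(1/C_0)\big).$$
Recall that $|\varphi|\le\pi/2$. For a large constant $C_0$, this ratio thus lies in a fixed compact convex subset $\mathcal K$ of the open right half-plane, with $1\in\mathcal K$.

Choose a smooth function $\chi$ of $\vartheta$ with values in $[0,1]$ and $|\chi^{(r)}|\lesssim_r\delta^{-r}$. We require $\chi=0$ where $\sin\vartheta\le C_0\delta$, and $\chi=1$ where $\sin\vartheta\ge2C_0\delta$. Then
$$Q:=1-\chi+\chi\frac R{G\varpi}\in\mathcal K .$$
For a large constant $A$, the function $\zeta=Q/A-1$ satisfies $|\zeta|\le\zeta_0$ for a constant $\zeta_0\in[1/2,1)$. Let $E=z^JG/|G|$, and define
$$p_0=A\frac{1-|\zeta|^2}{|1-\zeta E^2|^2}=A\Big(1+2\operatorname{Re}\sum_{j\ge1}\zeta^jE^{2j}\Big),\qquad p=\frac{p_0}{\int p_0\,d\omega}.$$
Both functions are bounded above and below by positive constants depending only on $d$ and $\kappa$.

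*The estimate.* We have $\tilde g=|G|\operatorname{Re}E$ and $A(1+\zeta)=Q$. Multiplying out gives
$$\tilde g\,p_0\,\varpi=\operatorname{Re}\sum_{j\ge0}a_jz^{(2j+1)J},\qquad a_j=\varpi|G|\,Q\,\zeta^j\,(G/|G|)^{2j+1}.$$
Where $\chi=1$, we have $a_0=R$. Therefore
$$\tilde g\,p_0\,\varpi=\operatorname{Re}(z^JR)+\operatorname{Re}\sum_{j\ge1}\chi a_jz^{(2j+1)J}+\xi,$$
where $\xi$ is supported in $\{\sin\vartheta\le2C_0\delta\}$ and $|\xi|\lesssim\delta^{\nu-\alpha}$. We integrate these three terms against $u$ over $[0,\pi]$.

The first term is a cosine series with frequencies at least $J+2$, so it contributes zero.

In the second term, $\chi a_j$ has compact support in $(0,\pi)$. Since $\nu>\alpha$, the factor $\varpi|G|$ is bounded, and $|(\chi a_j)^{(r)}|\lesssim_r(j+1)^r\zeta_0^j\delta^{-r}$. The function $uz^{(2j+1)J}$ is a sum of $2J+1$ exponentials, with frequencies at least $2J$ and coefficients at most $\|u\|_\infty$ in modulus. Integrating by parts $r$ times and summing over $j$ bounds the contribution by $C_rJ(J\delta)^{-r}\|u\|_\infty$. For large $r$, this is $\mathcal O(J^{-q/2}\|u\|_\infty)$.

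The third term contributes $\mathcal O(\delta^{\nu+1-\alpha}\|u\|_\infty)$, and $\delta^{\nu+1-\alpha}=\delta^{(q-\kappa)/2}\le J^{-q/2+\kappa}$. ∎
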